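# Order barriers for one-step Newton methods in second-order cone programming with a fixed number of cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the order of convergence attainable, uniformly in the dimension, on well-conditioned programs over $r$ second-order cones. The methods considered are deterministic and start near the solution. In each iteration they access the constraint matrix through one linear system with $\nu$ simultaneous right-hand sides and boundedly many matrix–vector products. For $\nu=1$ and every $r\ge3$ the best order is exactly $2$, and the smoothing Newton method of Tang, He, Dong and Fang attains it. For $r,\nu\ge2$ the best order exceeds $2$ by $\Theta(2^{-r/(\nu-1)})$. We determine it exactly for infinitely many pairs $(r,\nu)$; in particular, it is $1+\sqrt2$ when $\nu>r\ge2$. The lower bounds for $k$ iterations use only $O(k)$ variables.

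*Keywords:* second-order cone programming, smoothing Newton method, order of convergence, lower bound

*MSC 2020:* 90C25, 90C60, 65K05, 65Y20

## 1. Introduction

Let $\mathcal L\subset\mathbb R^n$ be a product of $r$ second-order cones $\{(x_1;\bar x):x_1\ge\|\bar x\|\}$. A second-order cone program (SOCP) and its dual are

$$\text{(P)}\ \ \min\{c^{\rm T}x: Ax=b,\ x\in\mathcal L\},\qquad \text{(D)}\ \ \max\{b^{\rm T}y: A^{\rm T}y+s=c,\ s\in\mathcal L\}.$$

We assume that both are strictly feasible and that $A$ has full row rank.

Following Qi, Sun and Zhou [3], Tang, He, Dong and Fang [1] obtained local quadratic convergence with one linear system per iteration. They wrote their analysis for $r=1$. We ask whether any method can do better with one system per iteration, and how the answer depends on $r$.

Global complexity results, such as the upper bound for smoothing methods in [4] or the lower bound for interior-point methods in [5], do not address this question. Maximal orders for scalar equations go back to [6], [7]. The closest lower bounds we know are the $\log\log(1/\varepsilon)$ bounds for second-order oracles in [8], [9]. There the adversary designs the nonlinear function. In an SOCP the nonlinearity is known in advance and, for fixed $r$, consists of finitely many scalar constraints. Only a linear subspace is hidden. Matrix–vector lower bounds such as [13] do not allow linear solves.

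Let $\rho_j$ be the positive root of $\rho=2+\rho^{-j}$, and let $\rho_\infty=2$. Thus $\rho_1=1+\sqrt2$, $\rho_2\approx2.2056$ and $\rho_3\approx2.1069$. Put

$$j_+=\Big\lceil\frac r{\nu-1}\Big\rceil,\qquad j_-=\Big\lceil\frac{r-2}{\nu-1}\Big\rceil\ \ (r\ge3),\qquad j_-=1\ \ (r=2),$$

where division by zero gives $\infty$. For the problems and deterministic methods defined in Section 2, we prove that the best dimension-independent order lies in $[\rho_{j_+},\rho_{j_-}]$ whenever $r\ge2$. This has the following consequences.

(i) With one right-hand side and $r\ge3$, the best order is $2$. The method of [1] is then locally optimal up to an additive constant in the number of systems.

(ii) With $\nu\ge2$ right-hand sides, the order $2$ is beaten for every $r\ge2$, but only by $\Theta(2^{-r/(\nu-1)})$.

(iii) For $r\ge2$, no number of simultaneous right-hand sides gives an order above $1+\sqrt2$, and $r+1$ of them attain it.

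(iv) If $r\ge3$, $\nu\ge2$ and $\nu-1$ divides neither $r-1$ nor $r-2$, the best order is exactly $\rho_{j_+}$. For example, it is $\rho_j$ for $r=3j$, $\nu=4$.

The case $r=1$ is exceptional: three systems give the exact solution.

Rotating the unexplored part of a problem is the resisting-oracle idea of [8]. The order $1+\sqrt2$ is known for other iterations [10], [11], and our algorithm uses the familiar adjoint correction of a functional [12].

Norms are Euclidean or spectral unless stated otherwise. We write $\pi_M$ for the orthogonal projection onto $M$, $\mathbf 1$ for the all-ones vector, and $\|u\wedge v\|$ for the area of the parallelogram spanned by $u,v$. The notation $f\lesssim g$ means $f=O(g)$. Implied constants never depend on the dimension.

Section 2 fixes the model. Section 3 constructs the test problems, and Section 4 proves the lower bound. Section 5 gives the upper bounds, and Section 6 concludes.

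## 2. Preliminaries

We use blockwise the Jordan product $x\circ s=(x^{\rm T}s;x_1\bar s+s_1\bar x)$, its identity $\mathbf e$, and the symmetric matrix $L_x$ with $L_xs=x\circ s$; see [2]. We have $\|x\circ s\|\le\sqrt2\|x\|\|s\|$, and complementary vectors have common spectral vectors. On one block, with $J=\operatorname{diag}(1,-I)$, we have $x\circ Jx=(x^{\rm T}Jx)\mathbf e$. Put $\mathcal N=\ker A\times\operatorname{range}A^{\rm T}$.

**Definition 2.1.** The class $\mathcal C(r,\kappa,\delta)$ consists of SOCPs with $r$ cones of arbitrary dimensions, each with a starting point $(x^0,y^0,s^0)$ satisfying the linear equations of (P) and (D). We require a solution $(x^*,s^*)$ with $\|(x^*,s^*)\|\le\kappa$, $\|(x^0,s^0)-(x^*,s^*)\|\le\delta$ and

$$\|(\Delta x,\Delta s)\|\le\kappa\|s^*\circ\Delta x+x^*\circ\Delta s\|\qquad\text{for all }(\Delta x,\Delta s)\in\mathcal N.\tag{1}$$

By (1) the solution is isolated, and hence unique by convexity.

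**Definition 2.2.** A *$\nu$-method* is given the sizes, $\kappa,\delta,b,c$ and the starting point. In each iteration it chooses $P,Q\in\mathbb R^{n\times n}$ and $h^1,\dots,h^\nu\in\mathbb R^n$. It receives the solutions of

$$A\Delta x=0,\qquad A^{\rm T}\Delta y+\Delta s=0,\qquad P\Delta x+Q\Delta s=h^l,\qquad l=1,\dots,\nu.\tag{2}$$

On problems of the class it must pose only nonsingular systems. Before each system, and before its output, it may request up to $N$ products of $A$ or $A^{\rm T}$ with vectors, where $N$ is fixed. All its choices, and its output $x^k$ after $k$ systems, are arbitrary deterministic functions of what it has seen.

The method has *order $\rho$* if $\|x^k-x^*\|\le C\exp(-c_0\rho^k)$ throughout the class, for some $C,c_0>0$.

The primal–dual Newton systems of interior-point, semismooth and smoothing methods have the form (2), after a shift by the starting point. We impose no structure on $P,Q$ and no limit on memory. A right-hand side that depends on an earlier solution counts as a new system, even if the matrix is reused.

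**Lemma 2.3.** *On $\mathcal C(r,\kappa,\delta)$, all spectral values of $x^*+s^*$ are at least $1/\kappa$.*

*Proof.* The map in (1) is a bijection from $\mathcal N$ onto $\mathbb R^n$. Let $u$ be a common spectral vector of $x^*,s^*$, with values $\xi,\zeta$, and let $(\Delta x,\Delta s)$ be its preimage. Then $\|u\|^2=\zeta u^{\rm T}\Delta x+\xi u^{\rm T}\Delta s\le(\xi+\zeta)\kappa\|u\|^2$. □

Programs with one cone are known to be explicitly solvable [2]. In our model this takes the following form.

**Proposition 2.4.** *For $r=1$, three systems with one right-hand side determine the solution.*

*Proof.* With $P=Q=I$, compute the projections of $\mathbf e,x^0,s^0$ onto $\ker A$ and $\operatorname{range}A^{\rm T}$. Let $M$ be their span. The reflection $2\pi_M-I$ preserves the cone and $\ker A$, and it fixes $x^0,s^0$. By uniqueness it fixes the solution. So the solution is the only complementary pair in the known set $(x^0+M\cap\ker A)\times(s^0+M\cap\operatorname{range}A^{\rm T})$. □

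## 3. The test problems and their properties

In Sections 3 and 4, $r\ge2$ and implied constants depend only on $r$. Let $d$ be even, let $\mathbb E=(\mathbb R^d)^r$, and let $\Pi_i$ project onto the $i$th block. For $\beta\in\mathbb R^r$ put $\Pi_\beta=\sum\beta_i\Pi_i$. Fix a unit vector $a_i$ in block $i$, and put $c=\sum_i i\,a_i$.

For a matrix $B$ with $rd/2$ orthonormal rows and $L=\ker B$, consider

$$\max\{\langle c,x\rangle: Bx=0,\ \|\Pi_ix\|\le1,\ i=1,\dots,r\}.\tag{3}$$

This is (P) with blocks $(t_i;\Pi_ix)$, equations $t_i=1$, $Bx=0$, and cost blocks $(0;-\Pi_ic)$. It satisfies the standing assumptions. In these two sections $x,c,\Delta x,\Delta s$ denote vectors in $\mathbb E$, with the first coordinate of each cone omitted.

For $\lambda\in\mathbb R^r_{++}$ and $\Lambda=\Pi_\lambda$, every $h\in\mathbb E$ decomposes uniquely as

$$h=\Lambda Xh+Sh,\qquad Xh\in L,\quad Sh\in L^\perp .$$

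Here $X=(\pi_L\Lambda\pi_L+I-\pi_L)^{-1}\pi_L$ is symmetric. If $x=Xc$ satisfies $\|\Pi_ix\|=1$ for all $i$, then the blocks $(1;\Pi_ix)$ and $\lambda_i(1;-\Pi_ix)$ form a primal–dual solution. Put $G_{ij}=\langle\Pi_ix,X\Pi_jx\rangle$. At a solution, $G\lambda=\mathbf 1$.

Call $L^\circ$ *split* if it contains $a_1,\dots,a_r$ and is a sum of $d/2$-dimensional subspaces of the blocks.

**Lemma 3.1.** *If $\vartheta=\|\pi_L-\pi_{L^\circ}\|$ is small and $L^\circ$ is split, then (3) has a solution with*

$$\lambda=(1,\dots,r)+O(\vartheta),\qquad x=\textstyle\sum a_i+O(\vartheta),\qquad G=\operatorname{diag}(1/i)+O(\vartheta).$$

*It satisfies (1) and the norm bound of Definition 2.1 with $\kappa=4r^2$.*

*Proof.* For $L=L^\circ$ the formulas are exact. The map $\lambda\mapsto(\frac12\|\Pi_iXc\|^2)_i$ has Jacobian $-G$. The map and its Jacobian are Lipschitz in $(\lambda,\pi_L)$ with dimension-free constants, so the inverse function theorem gives the formulas in general.

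For $L=L^\circ$, take block directions $(0;\alpha a_i+u)$ and $(\sigma;v)$, with $u\in L^\circ$, $u\perp a_i$ and $v\perp L^\circ$. Their image under the map in (1) has squared norm $2\sigma^2+2i^2\alpha^2+i^2\|u\|^2+\|v\|^2$. So (1) holds with constant $1$, and with constant $2$ after a small perturbation. The solution has norm at most $2r^{3/2}+O(\vartheta)$. □

A *state* consists of $B$, a split $L^\circ$ with $\vartheta$ small, and subspaces $W\subset H\subset\mathbb E$ such that:

- $W=V\oplus U$ with $V\subset L$ and $U\subset L^\perp$;
- $H$ contains the $a_i$ and is invariant under $\pi_L$, $\pi_{L^\circ}$ and all $\Pi_i$;
- $\pi_L=\pi_{L^\circ}$ on $H^\perp$.

The space $W$ will contain everything revealed to the method. We always assume that $d$ exceeds a large constant times $\nu+\dim H$.

From now on $\lambda,x,X,S$ are taken at the solution. Define

$$Rh=\pi_{W^\perp}(Xh+Sh),\qquad p=Rc,\qquad q_\beta=R\,\Pi_\beta x .$$

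Thus $\|Rh\|^2=\operatorname{dist}(Xh,V)^2+\operatorname{dist}(Sh,U)^2$, and $x,p,q_\beta\in H$. We track

$$E=\|p\|,\qquad F=E+\max_{\|\beta\|=1}\|q_\beta\|,\qquad D_i=E^2+\operatorname{sv}_i(\beta\mapsto p\wedge q_\beta).$$

Here $\operatorname{sv}_i$ is the $i$th largest singular value, taken as zero for $i>r$. Note that $D_1\le EF$ and $E\le F\lesssim1$. We assume $E>0$.

Roughly, $E$ measures the unknown part of the solution, and $F$ that of its derivatives with respect to $\lambda$. We shall see that $\lambda$ is undetermined at the scale $EF$.

We change a problem only by replacing $B$ with $BO^{\rm T}$, where $O$ is orthogonal and fixes $W$ pointwise. This replaces $L$ with $OL$. Throughout, $\tau>0$ is sufficiently small.

**Lemma 3.2.** *Let $O=e^K$, where $K$ is skew-symmetric, vanishes on $W$ and $H^\perp$, and has $\|K\|\le\tau$. Mark the new quantities by tildes and put $\mu=\tilde\lambda-\lambda$. Then $\|\tilde x-x\|\lesssim\tau E$ and $\|\mu\|\lesssim\tau EF$. For some linear map $T=I+O(\tau)$,*

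$$\tilde Rh=TRh+O(\tau E\|h\|),\quad \tilde q_\beta=Tq_\beta+O(\tau E\|\beta\|),\quad \tilde p=T(p-q_\mu)+O(\tau^2E^2).\tag{4}$$

*The numbers $E,F,D_i$ change by factors $1+O(\tau)$. Along the path $e^{tK}L$, with all quantities taken at the current $t$,*

$$\langle G\beta,\dot\lambda\rangle=\langle\pi_{L^\perp}q_\beta,K\pi_Lp\rangle+\langle\pi_{L^\perp}p,K\pi_Lq_\beta\rangle.\tag{5}$$

*Proof.* Put $M=\Lambda(O-I)\pi_L+(O-I)\pi_{L^\perp}=O(\tau)$. Since $O$ fixes $W$,

$$\tilde\Lambda OXh+OSh=h+g,\qquad\text{where }g=MRh+\Pi_\mu OXh .$$

Hence $\tilde Xh=OXh-\tilde Xg$ and $\tilde Sh=OSh-\tilde Sg$.

These identities hold for any $\tilde\lambda$. With $\tilde\lambda=\lambda$ and $h=c$, they show that the equations $\|\Pi_ix\|=1$ are disturbed by $O(\tau E)$. As $G^{-1}$ is bounded, the true multipliers satisfy $\|\mu\|\lesssim\tau E$. It follows that $\|\tilde x-x\|\lesssim\tau E$. Moreover,

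$$\tilde Rh=TRh-\tilde R\,\Pi_\mu OXh,\qquad T=O-\tilde RM .$$

Together with $Ox=x+O(\tau E)$, this gives (4) and the claims for $E$ and $F$.

For $D_i$, write $q_\beta=\alpha(\beta)p+n_\beta$ with $n_\beta\perp p$. The map $\beta\mapsto\beta'=\beta-\alpha(\beta)\mu$ is $I+O(\tau)$, and

$$(p-q_\mu)\wedge q_{\beta'}=(p-q_\mu)\wedge n_\beta .$$

The right side has norm $(1+O(\tau))\|p\wedge q_\beta\|$. Now (4) and the minimax principle give the claim for $D_i$.

Finally put $s=Sc$. Along the path, $\dot x-Kx\in L$, $\dot s-Ks\in L^\perp$ and $\Lambda\dot x+\dot s=-\dot\Lambda x$. Insert $\Pi_\beta x=\Lambda X\Pi_\beta x+S\Pi_\beta x$ into $\langle\Pi_\beta x,\dot x\rangle=0$. We obtain

$$\langle G\beta,\dot\lambda\rangle=\langle S\Pi_\beta x,Kx\rangle+\langle Sc,KX\Pi_\beta x\rangle .$$

This is (5), since $K$ is skew-symmetric and vanishes on $W$. Integrating (5) gives $\|\mu\|\lesssim\tau EF$. □

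An *operation* is a request of the method. It has at most $\nu$ *answer pairs* $(\Delta x^l,\Delta s^l)\in L\times L^\perp$. It also has a space of *test pairs* $(u,v)\in\mathbb E^2$, independent of $B$ and of dimension at least $rd-r-\nu$, with

$$\langle u,\Delta x^l\rangle+\langle v,\Delta s^l\rangle=0\qquad\text{for all }l.$$

These are defined as follows.

- For a system (2), the answer pairs are its solutions. The test pairs are $(P^{\rm T}z,Q^{\rm T}z)$, where $z$ is orthogonal to all $h^l$ and both vectors vanish in the first coordinate of each cone. The dimension bound holds because $[P\ Q]$ has full row rank.
- For a product $Bg$, the answer pair is $(\pi_Lg,\pi_{L^\perp}g)$. The test pairs are $(u,u)$ with $u\perp g$.
- For a product $B^{\rm T}y$, the answer pair is $(0,B^{\rm T}y)$. The test pairs are $\mathbb E\times\{0\}$. We use the same test pairs for the *empty* operation, which has no answer.

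To *record* an operation, add the $\Delta x^l$ to $V$ and the $\Delta s^l$ to $U$. Enlarge $H$ by the block components of their projections onto $H^\perp$. Later changes of $B$ fix $W$, so they preserve the full answer, including $\Delta y$.

Before answering an operation, we *mask* it by an angle $\tau$. This takes two steps.

*Step 1.* We choose $r+1$ spaces $\mathbb F$ of each of two types, I and II. They are mutually orthogonal, orthogonal to $H$, invariant under all $\Pi_i$, and of dimension at most $r(r+1)$. Each contains a vector $f$ with $\|\Pi_if\|=r^{-1/2}$ for all $i$. For type I we require one of two properties:

(a) some test pair $(u,0)$ has $u\in\mathbb F$ and $\langle u,f\rangle\ne0$;

(b) for every $i$ there is a test pair $(u_i,\Pi_if)$ with $u_i\in\mathbb F$.

In case (b), put $m=(\langle u_i,f\rangle)_i\in\mathbb R^r$. For type II the two entries of each test pair are interchanged.

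To find such a space, consider the test pairs whose entries are orthogonal to $H$ and to the spaces already chosen. Suppose one of them is $(u,0)\ne0$. Take each $\Pi_if$ in the direction of $\Pi_iu$, or in an unused direction if $\Pi_iu=0$. This gives (a). Otherwise the second entries form a subspace of $\mathbb E$ of codimension less than $d$. It meets every block nontrivially, which gives (b). In both cases, let $\mathbb F$ be spanned by the block components of the chosen vectors.

*Step 2.* By a block-diagonal orthogonal map fixing $H$, applied to both $L$ and $L^\circ$, arrange that the type I spaces lie in $L^\perp$ and the type II spaces lie in $L$. This changes none of $x,\lambda,p,q_\beta,\vartheta$.

Choose orthonormal bases of $\pi_L\operatorname{span}\{p,q_\beta\}$ and $\pi_{L^\perp}\operatorname{span}\{p,q_\beta\}$, and let $\mathbb W$ be their joint span. Assign to each basis vector $w$ its own space $\mathbb F$, of type I if $w\in L$ and of type II otherwise. Add these spaces to $H$, and rotate every $w$ towards its $f$ by the angle $\tau$. Lemma 3.2 applies to this rotation.

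For each space used, put $\ell=\tilde\lambda$ for type I and $\ell=\tilde\lambda^{-1}$, entrywise, for type II. Let $\gamma$ be the minimum of $1$ and the numbers $\operatorname{dist}(\ell,\mathbb Rm)$ over the spaces in case (b).

**Lemma 3.3.** *Let tildes denote values after masking, and let primes denote values after masking and recording. Then:*

(i) *$\|\pi_{\tilde L}\tilde p\|,\|\pi_{\tilde L^\perp}\tilde p\|\gtrsim\tau E$, and for some $\mathbb F$ every block of $\pi_{\mathbb F}\tilde x$ has norm $\gtrsim\tau E$;*

(ii) *$E'\gtrsim\tau\gamma E$ and $\tau\gamma^2F\lesssim F'\lesssim F$;*

(iii) *$D_i'\gtrsim\tau^2\gamma D_{i+\nu-1}$ for $1\le i\le r-2$;*

(iv) *$F'\gtrsim\tau E$ or $E'\gtrsim\tau E^2/F$.*

*Proof.* In this proof $H$ denotes the space before masking. Note that $R'=\pi_{W'^\perp}\tilde R$.

*The basic identity.* Consider a space of type I. The $\mathbb F$-component of any $z\in\tilde L$ is $\tan\tau\,\langle w,z\rangle f$. Put $\eta(h)=\langle f,\tilde Xh\rangle$ and $Y=\tilde S$. For type II the same statement holds for $z\in\tilde L^\perp$, and we put $\eta(h)=\langle f,\tilde Sh\rangle$ and $Y=\tilde X$. In both cases

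$$\eta(h)=\tan\tau\,\big(\langle w,\tilde Rh\rangle+O(\tau\|\tilde Rh\|)\big).\tag{6}$$

Project $h=\tilde\Lambda\tilde Xh+\tilde Sh$ onto $\mathbb F$. For $h\in H$, the $\mathbb F$-components of $\tilde Xh$ and $\tilde Sh$ are $\eta(h)(f,-\tilde\Lambda f)$ for type I and $\eta(h)(-\tilde\Lambda^{-1}f,f)$ for type II. For $h\in H+\Pi_\beta\tilde x$, the same projection gives

$$r\langle\Pi_\psi f,Yh\rangle=\eta(c)\langle\psi,\Gamma\beta\rangle-\eta(h)\langle\psi,\ell\rangle\qquad(\psi\in\mathbb R^r),\tag{7}$$

where $\Gamma=I$ for type I and $\Gamma=-\operatorname{diag}(\tilde\lambda_i^{-2})$ for type II.

Now use the test pairs, first for type I. In case (a) they give $f\perp\Delta x^l$, so $f\perp V'$. In case (b) they give $\langle\Pi_if,\Delta s^l\rangle=-m_i\langle f,\Delta x^l\rangle$, so $\Pi_\psi f\perp U'$ whenever $\psi\perp m$. Type II is symmetric. Hence, for all $h$,

$$\text{(a)}\ \ |\eta(h)|\le\|R'h\|,\qquad\quad\text{(b)}\ \ |\langle\Pi_\psi f,Yh\rangle|\le\|\psi\|\,\|R'h\|\ \text{ for }\psi\perp m.\tag{8}$$

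*Exposed vectors.* Call $h\in H$ *exposed* if $\operatorname{dist}(\tilde Rh,\mathbb W)\le\frac12\|\tilde Rh\|$. By (6), some space then has $|\eta(h)|\gtrsim\tau\|\tilde Rh\|$. The component formulas, (7) with $\beta=0$, and (8) give

$$\|\pi_{\tilde L}\tilde Rh\|,\ \|\pi_{\tilde L^\perp}\tilde Rh\|\gtrsim\tau\|\tilde Rh\|,\qquad \|R'h\|\gtrsim\tau\gamma\|\tilde Rh\|.\tag{9}$$

By (4), $c$ is exposed. This proves (i) and the bound on $E'$. From now on, fix a space with $|\eta(c)|\gtrsim\tau E$.

Put $\hat q_\beta=\tilde R\,\Pi_\beta x=\tilde q_\beta+O(\tau E\|\beta\|)$. Let $\beta$ be a unit vector maximizing $\|q_\beta\|$. If $\|q_\beta\|\le E$, then $F\le2E$ and $F'\ge E'\gtrsim\tau\gamma F$. Otherwise $\Pi_\beta x$ is exposed by (4), so

$$\tau\gamma F\lesssim F'+\tau E\lesssim F'/\gamma .$$

Also $F'\le\tilde F\lesssim F$. This proves (ii).

*Proof of (iv).* In case (a), $F'\ge E'\gtrsim\tau E$. In case (b), take a unit vector $\psi\perp m$, and put $\theta=|\langle\psi,\ell\rangle|$ and $\beta=\Gamma^{-1}\psi$. Apply (6)–(8) to $c$ and to $\Pi_\beta\tilde x$. This gives

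$$E'\gtrsim\tau E\theta,\qquad F'+\tau F\theta\gtrsim\tau E .$$

Comparing $\theta$ with a small multiple of $E/F$ gives (iv).

*Proof of (iii).* We first show that

$$D_i'\gtrsim\tau EE'\qquad(i\le r-2).\tag{10}$$

In case (a) this follows from $D_i'\ge E'^2$. In case (b), let $\psi$ range over $\{m,\ell\}^\perp$, which has dimension at least $r-2$, and put $\beta=\Gamma^{-1}\psi$. For every $h=\alpha c+\Pi_\beta\tilde x$, the right side of (7) equals $\eta(c)\|\psi\|^2$. By (8), $\operatorname{dist}(q_\beta',\mathbb Rp')\gtrsim\tau E\|\beta\|$, and (10) follows.

Put $i_*=i+\nu-1$. If $D_{i_*}\le10E^2$, then (10) and (ii) prove (iii). Otherwise, by Lemma 3.2, there is an $i_*$-dimensional space $\mathcal B\subset\mathbb R^r$ on which

$$\|\tilde p\wedge\hat q_\beta\|\ge\tfrac12D_{i_*}\|\beta\|.$$

For $\beta\in\mathcal B$ and any $\alpha$, put $y=\alpha\tilde p+\hat q_\beta$. Then $\|y\|\gtrsim E\|\beta\|$, and consequently $|\alpha|E^2\lesssim\|y\|$. By (4), $y$ is within $O(\tau\|y\|)$ of $\mathbb W$. So $\alpha c+\Pi_\beta x$ is exposed, and (9) holds on the whole plane spanned by $\tilde p$ and $\hat q_\beta$.

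The conditions $y\perp\Delta x^l$ for all $l$ define a subspace of $\mathbb R\times\mathcal B$ of dimension at least $i$. Either it contains $(1,0)$, or it projects injectively into $\mathcal B$. In both cases there is an $i$-dimensional $\mathcal B'\subset\mathcal B$ such that, for each nonzero $\beta\in\mathcal B'$, the plane contains some $y\ne0$ orthogonal to all $\Delta x^l$. For this $y$ we have $\pi_{\tilde L}y\perp W'$, so

$$\|\pi_{W'^\perp}y\|\ge\|\pi_{\tilde L}y\|\gtrsim\tau\|y\|.$$

Thus the two singular values of $\pi_{W'^\perp}$ on the plane are $\gtrsim\tau$ and $\gtrsim\tau\gamma$. Therefore

$$\|p'\wedge q_\beta'\|+\tau EE'\|\beta\|\gtrsim\tau^2\gamma D_{i_*}\|\beta\|\qquad(\beta\in\mathcal B').$$

The minimax principle and (10) give (iii). □

It remains to keep $\gamma$ from being too small.

**Lemma 3.4.** *Suppose that the state was just obtained by masking the empty operation by the angle $\tau$. Given at most $2r+2$ vectors $m\in\mathbb R^r$, there is a rotation as in Lemma 3.2, with $\|K\|\le\tau^3$, after which all of them satisfy*

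$$\operatorname{dist}(\lambda,\mathbb Rm),\ \operatorname{dist}(\lambda^{-1},\mathbb Rm)\gtrsim\tau^5EF .$$

*Proof.* Write $p=p_1+p_2$ with $p_1\in L$ and $p_2\in L^\perp$. Choose a unit vector $\beta\perp\mathbf 1$ maximizing $\|q_\beta\|$, and write $q_\beta=u_1+u_2$ in the same way. Since $q_\lambda=p_1$, we have $F\lesssim E+\|q_\beta\|$.

Put $Z=u_2p_1^{\rm T}+p_2u_1^{\rm T}$ and $\theta=\langle u_1,p_1\rangle/\|p_1\|^2$. By Lemma 3.3(i), the Frobenius norm satisfies

$$\|Z\|_{\rm Fr}^2=\|p_1\|^2\|u_2+\theta p_2\|^2+\|p_2\|^2\|u_1-\theta p_1\|^2\gtrsim\tau^2E^2\zeta^2,$$

where

$$\zeta=\|q_\beta-\theta(p_1-p_2)\|=\|R(\Pi_{\beta-2\theta\lambda}\,x+\theta c)\|.$$

Take the space $\mathbb F$ of Lemma 3.3(i). It is orthogonal to $W$ and $c$ and invariant under $\Lambda$, so $\|\pi_{\mathbb F}h\|\lesssim\|Rh\|$ for all $h$. Hence

$$\zeta\gtrsim\tau E\|\beta-2\theta\lambda\|\gtrsim\tau E(1+|\theta|),$$

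where the last step uses $\beta\perp\mathbf 1$ and the positivity of $\lambda$. Also $\zeta\ge\|q_\beta\|-|\theta|E$. Together these give $\zeta\gtrsim\tau F$.

Take $K_0=(Z-Z^{\rm T})/\|Z\|_{\rm Fr}$ and follow the path $e^{tK_0}L$. At $t=0$, formula (5) gives

$$\langle G\beta,\dot\lambda\rangle=\|Z\|_{\rm Fr}\gtrsim\tau^2EF,\qquad\text{whereas}\qquad\langle G\beta,\lambda\rangle=\langle\beta,\mathbf 1\rangle=0 .$$

So some ratio $\lambda_i/\lambda_j$ has derivative of modulus $\gtrsim\tau^2EF$.

By (4) and (5), this derivative changes by $O(tEF)$ along the path. For $0\le t\le\tau^3$ the ratio therefore sweeps an interval of length $\gtrsim\tau^5EF$. Choose $t$ so that the ratio is at distance $\gtrsim\tau^5EF$ from all finite values $m_i/m_j$ and $m_j/m_i$. Since the entries of $\lambda$ are bounded above and below, the claim follows. □

## 4. The lower bound

**Theorem 4.1.** *Let $r\ge2$, $\nu\ge1$, $N\ge0$, $\kappa\ge4r^2$ and $0<\delta\le1$. There is a constant $C=C(r,\nu,N,\delta)$ with the following property. For every $\nu$-method and every $k\ge0$, some problem in $\mathcal C(r,\kappa,\delta)$ with $n\le C(k+1)$ has*

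$$\|x^k-x^*\|\ge\exp(-C\rho_{j_-}^{\,k}).$$

*Proof. The initial state.* Start with a split $L=L^\circ$ and a unit vector $a_0\in\Pi_1L^\circ$ orthogonal to $a_1$. Put

$$x^0=\textstyle\sum_{i\ge1}a_i+\frac\delta2a_0,\qquad V=\mathbb Rx^0,\qquad U=\{0\},\qquad H=\operatorname{span}\{a_0,\dots,a_r\}.$$

The starting point has primal blocks $(1;\Pi_ix^0)$, slack blocks $i(1;-a_i)$, and zero multipliers for $Bx=0$. It satisfies the linear equations for all later $B$. Initially $E$ is positive and depends only on $r$ and $\delta$.

For the $t$th operation we use $\tau=\tau_0/t^2$. The rotations below then give $\vartheta\lesssim\tau_0$ in total. If $\tau_0$ is a small multiple of $\delta$, Lemma 3.1 keeps every problem in the class.

Each operation adds boundedly many dimensions to $H$, so $d=O_{r,\nu,N}(k+1)$ suffices. Each new problem reproduces all earlier answers. In particular, the next system posed by the method is nonsingular for it.

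*Products.* We mask by the angle $\tau$ and answer. Here every $m$ is a multiple of $\mathbf 1$, so $\gamma\gtrsim1$. Lemma 3.3 with one answer pair gives

$$E'\gtrsim\tau E,\qquad \tau F\lesssim F'\lesssim F,\qquad D_i'\gtrsim\tau^2D_i\quad(i\le r-2).\tag{11}$$

*Linear systems.* We proceed in four stages.

1. Mask the empty operation by the angle $\tau$.
2. Perform Step 1 of the masking for the system. This fixes the vectors $m$.
3. Apply Lemma 3.4, which leaves $H$ unchanged.
4. Perform Step 2 with the angle $\tau^6$, and answer.

The last rotation moves $\lambda$ by $O(\tau^6EF)$, so $\gamma\gtrsim\tau^5EF$. Lemmas 3.2 and 3.3 give

$$E'\gtrsim\tau^{17}E^2F,\qquad D_i'\gtrsim\tau^{17}EF\,D_{i+\nu-1}\quad(i\le r-2),\tag{12}$$

$$F'\lesssim F,\qquad\text{and}\qquad F'\gtrsim\tau^6E\ \text{ or }\ E'\gtrsim\tau^6E^2/F.\tag{13}$$

*A potential.* Put $\rho=\rho_{j_-}$, $a=-\ln E$ and $b=-\ln F$. We construct $\Phi\ge a-O(1)$ such that $\Phi'\le\rho\Phi$ for a system and $\Phi'\le\Phi$ for a product. These and the inequalities below hold up to additive errors $O(\ln(1/\tau))$. In each case the inequality for products is immediate from (11).

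*Case $r\ge3$, $\nu=1$.* Take $\Phi=-\ln D_1$. Since $EF\ge D_1$, (12) gives $\Phi'\le2\Phi$.

*Case $r\ge3$, $\nu\ge2$.* Let $j=j_-$, so that $1+(j-1)(\nu-1)\le r-2$. Put

$$\omega_l=-\ln D_{1+l(\nu-1)}\quad(0\le l<j),\qquad \omega_j=2a .$$

By (12), together with $EF\ge D_1$ and $D_i\ge E^2$,

$$\omega_l'\le\omega_0+\omega_{l+1}\quad(l<j),\qquad \omega_j'\le2\omega_0+\omega_j .$$

The linear map on the right has the positive eigenvector $\theta_l=1+\rho^{l-j}$, with eigenvalue $\rho=2+\rho^{-j}$. So $\Phi=\max_l\omega_l/\theta_l$ works.

*Case $r=2$.* Here $\rho=1+\sqrt2$. By (12) and (13), $a'\le2a+b$ and $b\le b'\le a'$. Moreover, $b'\le a$ or $a'\le2a-b$. Take

$$\Phi=\max\{a+b/\rho,\ (2-\sqrt2)(2a-b)\}.$$

Since $a,b\ge-O(1)$, the new second entry is at most $(2-\sqrt2)(4a+b)\le\rho a+b\le\rho\Phi$. If $b'\le a$, the new first entry is at most $2a+b+a/\rho=\rho a+b$. Otherwise it is at most $\sqrt2(2a-b)=\rho(2-\sqrt2)(2a-b)$. Thus $\Phi'\le\rho\Phi$.

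*Conclusion.* The errors incurred in iteration $i$ total $O_{r,N,\delta}(\ln(i+2))$, and $\sum_i\rho^{-i}\ln(i+2)<\infty$. Hence $E\ge\exp(-C\rho^k)$ when the method gives its output.

Now mask the empty operation once more. The old and new problems give identical answers. The old solution lies in the old $H$, so by Lemma 3.3(i) the two solutions differ by $\gtrsim\tau E$. The output is at distance $\gtrsim\tau E$ from one of them. Increasing $C$ completes the proof. □

The dimension must grow at least linearly in $k$, because $n$ systems with $P=Q=I$ reveal $\ker A$ and hence determine the solution.

## 5. Algorithms and convergence analysis

In this section implied constants depend on $r$ and $\kappa$. We first check that the quadratic rate of [1] is uniform in the dimension.

**Theorem 5.1.** *Let $\delta=\delta(r,\kappa)$ be small enough. Apply Algorithm 4.1 of [1] blockwise, with $0<\mu_0\le\delta$ and Armijo parameter $1/4$. It is a $1$-method of order $2$ on $\mathcal C(r,\kappa,\delta)$.*

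*Proof.* The iterates satisfy the linear equations of (P) and (D). On this affine set, with $z=(\mu,x,s)$, the algorithm solves

$$\Theta(z)=\big(\exp(\mu)-1,\ (\cos\mu+\sin\mu)(x+s)-w\big)=0,$$

where

$$w^2=(x\cos\mu+s\sin\mu)^2+(x\sin\mu+s\cos\mu)^2+2\mu^2\mathbf e .$$

Its direction satisfies $\Theta+\Theta'\Delta z=O(\|\Theta\|^2)$. The component $\Delta\mu$ is explicit, and the remaining equations have the form (2).

At $z^*=(0,x^*,s^*)$ we have $w=x^*+s^*$. By Lemma 2.3, $L_w^{-1}$ is bounded on a ball about $z^*$ of dimension-free radius. Differentiating the equation for $w^2$ twice shows that $\Theta'$ and $\Theta''$ are bounded there.

At $z^*$, the derivative of the second component in $(x,s)$ is $L_w^{-1}(s^*\circ\Delta x+x^*\circ\Delta s)$. So (1) bounds $\Theta'(z^*)^{-1}$. Consequently

$$\|z+\Delta z-z^*\|\lesssim\|z-z^*\|^2,\qquad \|\Theta(z+\Delta z)\|\lesssim\|\Theta(z)\|^2 .$$

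For small $\delta$ the line search therefore accepts every full step, and the claim follows. □

The proof also shows that the nonsingularity hypothesis of [1, Theorem 5.2] holds on the whole class, including the problems of Theorem 4.1.

Now let $\nu\ge2$ and $j=j_+$. By Lemma 2.3, each block of the solution has one of three forms:

- $x_i^*$ is interior and $s_i^*=0$;
- $s_i^*$ is interior and $x_i^*=0$;
- $s_i^*=\lambda_i^*Jx_i^*$, with both vectors nonzero and on the boundary.

For small $\delta$, the form is identified by counting the spectral values of $x_i^0$ above $1/(2\kappa)$. Let $\mathcal I$ index the blocks of the third form. On these blocks, $\lambda_i^*$ and $\|x_i^*\|$ are bounded above and below.

For $z=(x,s)\in(x^0,s^0)+\mathcal N$ and $\lambda\in\mathbb R^{\mathcal I}$, define $\Psi(z,\lambda)=(g,t)$ by

$$g_i=s_i-\lambda_iJx_i,\qquad t_i=\tfrac12x_i^{\rm T}Jx_i\qquad(i\in\mathcal I).$$

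On blocks of the first and second form, put $g_i=s_i$ and $g_i=x_i$, respectively. The map $\Psi$ is quadratic and vanishes at $(z^*,\lambda^*)$. Let $\Psi'_*$ be its Jacobian there, and let $\mathbf u_i$ be the $i$th coordinate vector of $\mathbb R^{\mathcal I}$.

**Lemma 5.2.** *The inverse of $\Psi'_*$ is bounded. Let $Y_*^i=(\Psi'_*)^{-1}(0,\mathbf u_i)$ have components $(X_*^i,S_*^i,\eta_*^i)$. If $g$ is supported on the blocks in $\mathcal I$, then the $\lambda_i$-component of $(\Psi_*')^{-1}(g,t)$ is*

$$-\langle X_*^i,g\rangle+\textstyle\sum_lt_l(\eta_*^l)_i .$$

*Proof.* Let $\Psi'_*(\Delta z,\Delta\lambda)=(g,t)$. Polarizing $x\circ Jx=(x^{\rm T}Jx)\mathbf e$ gives

$$s_i^*\circ\Delta x_i+x_i^*\circ\Delta s_i=2\lambda_i^*t_i\mathbf e+x_i^*\circ g_i\qquad(i\in\mathcal I).$$

On the other blocks the left side is $O(\|g_i\|)$. So (1) bounds $\Delta z$, and the equation for $g_i$ then bounds $\Delta\lambda_i$. The system is square, so it is invertible.

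By linearity it suffices to prove the formula for $t=0$. Both $(\Delta x,\Delta s)$ and $(X_*^i,S_*^i)$ lie in $\mathcal N$. Substituting their block equations gives

$$0=\langle X_*^i,\Delta s\rangle-\langle S_*^i,\Delta x\rangle=\Delta\lambda_i+\langle X_*^i,g\rangle.\qquad\square$$

**Algorithm 5.3.** Divide $\mathcal I$ into $j$ groups, possibly empty, of size at most $\nu-1$.

*Step 0.* Put $z=(x^0,s^0)$. Let $\lambda_i$ be the ratio of the first entries of $s_i^0$ and $x_i^0$. Using $j$ systems, compute and store

$$Y^i=(X^i,S^i,\eta^i)=\Psi'(z,\lambda)^{-1}(0,\mathbf u_i)\qquad(i\in\mathcal I).$$

*Step 1.* With the single matrix $\Psi'(z,\lambda)$, compute the Newton step $(\Delta z,\Delta\lambda)$. Simultaneously recompute $Y^i$ for the next group in cyclic order.

*Step 2.* Put

$$(z^+,\hat\lambda)=(z+\Delta z,\lambda+\Delta\lambda)-\textstyle\sum_{i\in\mathcal I}\tfrac12(\Delta x_i^{\rm T}J\Delta x_i)\,Y^i .$$

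*Step 3.* With $(g,t)=\Psi(z^+,\hat\lambda)$, put

$$\lambda_i^+=\hat\lambda_i+\langle X^i,g\rangle-\textstyle\sum_lt_l(\eta^l)_i .$$

Replace $(z,\lambda)$ by $(z^+,\lambda^+)$ and return to Step 1.

Eliminating $\Delta\lambda$ puts Steps 0 and 1 in the form (2). Steps 2 and 3 do not involve $A$.

**Theorem 5.4.** *For $\nu\ge2$ and small enough $\delta=\delta(r,\kappa)$, Algorithm 5.3 is a $\nu$-method of order $\rho_{j_+}$ on $\mathcal C(r,\kappa,\delta)$.*

*Proof.* Suppose that, after Step 1,

$$\|z-z^*\|\le\alpha,\qquad\|\lambda-\lambda^*\|\le\beta,\qquad\|Y^i-Y^i_*\|\le\phi\quad\text{for all }i,$$

where $\alpha^2\le\beta\le\alpha\le\phi$ are small. The Newton point is within $O(\alpha^2)$ of the solution. So $\|\Delta z\|\lesssim\alpha$ and $\|\Delta\lambda\|\lesssim\beta$.

The residual at the Newton point has components $-\Delta\lambda_iJ\Delta x_i=O(\alpha\beta)$ and $\frac12\Delta x_i^{\rm T}J\Delta x_i=O(\alpha^2)$. Step 2 cancels the latter up to an error $O(\alpha^2\phi)$ in $\Psi$. Hence $\Psi(z^+,\hat\lambda)$ and the error of $(z^+,\hat\lambda)$ are both $O(\alpha^+)$, where

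$$\alpha^+=\alpha\beta+\alpha^2\phi .$$

The equations outside $\mathcal I$ hold exactly. The error of $(z^+,\hat\lambda)$ equals $(\Psi'_*)^{-1}(g,t)+O((\alpha^+)^2)$. By Lemma 5.2, Step 3 gives $\|\lambda^+-\lambda^*\|\lesssim\alpha^+\phi$.

Put $\varepsilon_k=2^{-\rho_j^k}$ for all integers $k$, so that $\varepsilon_{k+1}=\varepsilon_k^2\varepsilon_{k-j}$. For a large constant $M$, we claim that in the $k$th pass through Step 1, counted from zero, we may take

$$\alpha=\varepsilon_k/M,\qquad\beta=\varepsilon_k\varepsilon_{k-j}/M .$$

This holds for $k=0$ if $\delta$ is small. Suppose that it holds up to $k$. Every $Y^i$ was computed in one of the last $j$ passes, or in Step 0 if $k<j-1$. So we may take $\phi=O(\varepsilon_{k-j+1}/M)$. Then

$$\alpha^+\lesssim\varepsilon_{k+1}/M^2,\qquad \alpha^+\phi\lesssim\varepsilon_{k+1}\varepsilon_{k+1-j}/M^3 .$$

For large $M$ this closes the induction. It also keeps all Jacobians nonsingular. Step 0 only shifts the count of systems by $j$. □

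**Corollary 5.5.** *Let $r\ge2$, $\nu\ge1$ and $\kappa\ge4r^2$, and let $\delta=\delta(r,\kappa)$ be small enough. Let $k(\varepsilon)$ be the least number of systems with which a $\nu$-method can guarantee $\|x^k-x^*\|\le\varepsilon$ on $\mathcal C(r,\kappa,\delta)$. As $\varepsilon\to0$,*

$$\frac{\ln\ln(1/\varepsilon)}{\ln\rho_{j_-}}-O(1)\ \le\ k(\varepsilon)\ \le\ \frac{\ln\ln(1/\varepsilon)}{\ln\rho_{j_+}}+O(1),$$

*with constants depending on $r,\nu,N,\kappa,\delta$. In particular, statements (i)–(iv) of Section 1 hold.*

*Proof.* Combine Theorems 4.1, 5.1 and 5.4. In cases (i) and (iv), and when $\nu\ge r+1$, we have $j_-=j_+$. For (ii), note that

$$e^{-1/4}2^{-j}\le\rho_j-2\le2^{-j},$$

and that both $j_-$ and $j_+$ are within $2$ of $r/(\nu-1)$. □

## 6. Conclusions

For deterministic methods with one right-hand side per iteration, the quadratic rate of [1] cannot be improved uniformly in the dimension once there are three cones. This holds even for well-conditioned problems, with arbitrary Newton matrices and unlimited memory. Simultaneous right-hand sides raise the best order, up to the sharp limit $1+\sqrt2$.

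Our bounds do not meet in every case. For two cones and one right-hand side, we prove only that the best order lies in $[2,1+\sqrt2]$. For the other pairs with $j_-\ne j_+$, the two indices differ by at most $2$. We have not treated randomized methods.
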